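\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linkcolor=black,colorlinks=true,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\xor}{\oplus}
\newcommand{\matousek}{Matou\v{s}ek}
\newcommand{\gartner}{G\"artner}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Characterization of the Realizable \matousek{} Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weber and \gartner{} proved that a \matousek{} Unique Sink Orientation (USO) can be realized by a P-matrix linear complementarity problem if and only if its dimension influence graph is the transitive closure of a branching. They also showed that, up to isomorphism, these are precisely the USOs of simple extensions of cyclic-P-matroids~\cite{wg}. We give short, self-contained proofs of both results. The characterization needs neither oriented matroids nor the Holt-Klee condition: necessity follows from the affine dependence of four points in a plane, and sufficiency from a triangular matrix with entries $0$, $1$, and $2$. For the simple extensions, a single parity count covers every position of the extending element.
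\end{abstract}

\section{Introduction}

Every non-degenerate instance of the \emph{P-matrix linear complementarity problem (P-LCP)} orients the edges of a hypercube so that each face has a single sink~\cite{sw}. Orientations with this property are called \emph{Unique Sink Orientations (USOs)}~\cite{szw}, and those that come from a P-LCP are called \emph{realizable}. Already among the $19$ isomorphism classes of USOs of the $3$-cube, two are not realizable~\cite{sw}.

The \emph{\matousek{} USOs} are the source of a superpolynomial lower bound for the Random Facet algorithm~\cite{g,m}. Each of them is described by a directed graph on the dimensions of the cube. \gartner{}~\cite{g} observed that realizability excludes two patterns on three dimensions, and that Random Facet takes expected quadratic time in their absence. Weber and \gartner{} then proved that these two patterns are the only obstructions~\cite[Theorem~4.5]{wg}. They further identified the realizable \matousek{} USOs and their isomorphic copies with the USOs of \emph{simple extensions of cyclic-P-matroids}~\cite[Theorem~4.9]{wg}, a class of oriented matroids going back to Fukuda, Klaus, and Miyata~\cite{fkm,k}. The characterization also appears in a journal article with Widmer~\cite{gww}.\footnote{Statement numbers and comparisons of proofs refer to~\cite{wg}. Of~\cite{gww}, we have consulted only the abstract.}

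The proof in~\cite{wg} has three parts. The two patterns are excluded by passing to a face and applying the Holt-Klee theorem for realizable USOs~\cite{gmr}. The remaining \matousek{} USOs are realized by constructing an oriented matroid, which is turned into a P-LCP by inverting a Vandermonde matrix. Finally, general simple extensions are reached by moving the extending element one position at a time. This flips facets of the cube and rearranges the graph, and the effect is described by a lemma that is stated without formal proof~\cite[Lemma~4.8]{wg}.

In this paper, we prove both theorems in full and simplify each of the three parts. The four candidate solutions on a $2$-face lie in a plane, and their affine dependence excludes both patterns at once (Lemma~\ref{lem:plane}). A realization is obtained by writing a $2$ for each edge and a $1$ for each loop of the graph (Lemma~\ref{lem:matrix}). The characterization thus becomes independent of oriented matroids. For the simple extensions, we place the ground set on a circle, where the position of the extending element plays no special role, so no facets have to be flipped (Lemma~\ref{lem:circle}). As a by-product, the realizing matrix can be chosen symmetric, which answers a question raised in~\cite{ww}.

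Several ingredients are not ours. When the branching is a path, our matrix is the one in Murty's exponential example for complementary pivoting~\cite{murty}. The cyclic symmetry of alternating matroids, which motivates the circle, is classical. From Weber and \gartner{} we keep two elementary facts (Lemmas~\ref{lem:graph} and~\ref{lem:pmatroid}), the encoding of a branching by nested intervals, and the parity count that they use when the extending element comes last. We include proofs of everything we keep.

\section{Preliminaries}

\subsection{Unique Sink Orientations}

\paragraph{Orientations.} The vertices of the $n$-cube are the subsets of $[n]$. We write $\xor$ for symmetric difference and omit the braces of small sets, as in $v\xor i$ or $ab=\{a,b\}$. An \emph{orientation} $u$ assigns to each vertex $v$ its \emph{outmap} $u(v)\subseteq[n]$, the set of dimensions of its outgoing edges, subject to $i\in u(v)\xor u(v\xor i)$ for all $v$ and $i$. It is a USO if each face has exactly one sink.

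\paragraph{\matousek{}-type USOs.} Throughout, $G$ is a directed graph on $[n]$ that has all $n$ loops and no other directed cycle. If $(i,j)$ is an edge, we write $i\to j$ and say that $i$ \emph{influences} $j$. An orientation $u$ is a \emph{\matousek{}-type USO} with \emph{dimension influence graph} $G$ if
\begin{equation}\label{eq:influence}
u(v)\xor u(v\xor i)=\{j: i\to j\}\qquad\text{for all } v\subseteq[n] \text{ and } i\in[n].
\end{equation}
It is determined by $G$ and $u(\emptyset)$. The choice $u(\emptyset)=\emptyset$ gives the \emph{\matousek{} USO} $m$ of $G$.

The map $m$ is linear over $\mathrm{GF}(2)$, and it is bijective because its matrix is unitriangular in a topological order of $G$. The solutions of~\eqref{eq:influence} are therefore exactly the mirror images $v\mapsto m(v\xor F)$ with $F\subseteq[n]$. Hence, as in~\cite{wg}, the \matousek{}-type USOs are the orientations obtained from \matousek{} USOs by mirroring and relabeling dimensions.

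\subsection{P-Matrix Linear Complementarity Problem}

A P-LCP instance $(M,q)$ consists of a vector $q\in\mathbb{R}^n$ and a \emph{P-matrix} $M\in\mathbb{R}^{n\times n}$, that is, a matrix whose principal minors are all positive. For each vertex $v$, the system
\[
w-Mz=q,\qquad w_j=0\ \text{ for } j\in v,\qquad z_j=0\ \text{ for } j\notin v
\]
has a unique solution $(w(v),z(v))$, the \emph{candidate solution} of $v$. We put
\[
x(v):=w(v)+z(v),
\]
so $x_j(v)$ equals $z_j(v)$ if $j\in v$ and $w_j(v)$ otherwise. The instance is \emph{non-degenerate} if no $x_j(v)$ vanishes. In that case it \emph{realizes} the USO $u(v)=\{j:x_j(v)<0\}$. For this USO, condition~\eqref{eq:influence} says that $x_j$ changes sign along an edge in dimension $i$ if and only if $i\to j$.

\subsection{Cyclic-P-Matroids}\label{sec:matroids}

The notions in this subsection are needed only in Section~\ref{sec:extensions}.

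\paragraph{Alternating matroids.} Our ground set consists of $n$ \emph{complementary pairs} $\{j,\bar j\}$, $j\in[n]$, and one further element, also called $q$. Let $\pi$ be a bijection from this set to $[2n+1]$, viewed as a linear order, and give each element $e$ a sign $\sigma_e\in\{1,-1\}$. We denote by $\mathcal{A}(\pi,\sigma)$ the oriented matroid of the vectors
\[
\sigma_e\cdot\big(1,\pi(e),\dots,\pi(e)^{n-1}\big)\in\mathbb{R}^n .
\]
This is the alternating matroid of rank $n$, relabeled by $\pi$ and reoriented by $\sigma$; see~\cite[Section~9.4]{om}. Any $n$ of the vectors are independent. Any $n+1$ of them have a unique linear dependence up to scaling, with coefficients $\sigma_e/\prod_{f\ne e}(\pi(e)-\pi(f))$, where $e$ and $f$ range over the $n+1$ elements. The \emph{circuits} are the sign patterns of these dependences. Thus, if a circuit $C$ contains $e\neq f$ and has $k$ elements strictly between them in $\pi$, then
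\begin{equation}\label{eq:alternate}
C(e)\,C(f)=(-1)^{k+1}\sigma_e\sigma_f .
\end{equation}

\paragraph{Simple extensions.} A circuit is \emph{almost-complementary} if it avoids $q$ and contains exactly one complementary pair. Deleting $q$ leaves a \emph{P-matroid}~\cite{todd} if each such circuit has equal signs on its complementary pair. In this case, $\mathcal{A}(\pi,\sigma)$ is a \emph{simple extension of a cyclic-P-matroid}. As in~\cite[Section~4.2]{wg}, $q$ may be anywhere in $\pi$.

\paragraph{The associated USO.} For a vertex $v$, let $B_v=\{j:j\notin v\}\cup\{\bar j:j\in v\}$, and let $C_v$ be the circuit on $B_v\cup\{q\}$ with $C_v(q)=1$. The USO $u$ of a simple extension~\cite{k} has $j\in u(v)$ if and only if the element of $B_v\cap\{j,\bar j\}$ is negative in $C_v$.

We will only use that $u$ is an orientation. To see this, suppose that $j\notin v$ and $C_v(j)=C_{v\xor j}(\bar j)$. Subtracting the two dependences, scaled so that $q$ cancels, gives an almost-complementary circuit with opposite signs on $j$ and $\bar j$, which is excluded.

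\section{Realizable \matousek{} USOs Come from Branchings}

We call the following two graphs on three vertices, drawn without their loops, \emph{forbidden}:
\[
G_1:\quad a\longrightarrow b\longrightarrow c,
\qquad\qquad
G_2:\quad a\longrightarrow c\longleftarrow b .
\]
A \emph{branching} is a forest of rooted trees, directed away from the roots. In its (reflexive) \emph{transitive closure}, $i\to j$ holds if and only if $i=j$ or $i$ is an ancestor of $j$. The link between the two notions is the following fact from the proof of~\cite[Lemma~4.4]{wg}.

\begin{lemma}\label{lem:graph}
A dimension influence graph $G$ has no forbidden induced subgraph if and only if it is the transitive closure of a branching.
\end{lemma}
\begin{proof}
Since $G$ is acyclic apart from its loops, having no induced $G_1$ means that $G$ is transitive. Having no induced $G_2$ then means that the in-neighbours of each vertex form a chain. The transitive closure of a branching has both properties. Conversely, given both, we obtain the branching by taking as the parent of $j$ its last in-neighbour other than $j$, if there is one.
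\end{proof}

\subsection{Four Points in a Plane}

We first show that realizability excludes the forbidden graphs.

\begin{lemma}\label{lem:plane}
In a realizable \matousek{}-type USO, let $a$ and $b$ be dimensions with $b\not\to a$. Then $a$ influences either all or none of the dimensions influenced by $b$. In particular, the dimension influence graph has no forbidden induced subgraph.
\end{lemma}
\begin{proof}
Let $(M,q)$ realize the USO, and note that $a\ne b$. The solutions of $w-Mz=q$ with $z_j=0$ for all $j\notin\{a,b\}$ form an affine plane, parametrized by $z_a$ and $z_b$. It contains the candidate solutions of the four vertices $\emptyset,a,b,ab$, so these are affinely dependent. In particular, there are reals $\lambda_\emptyset,\lambda_a,\lambda_b,\lambda_{ab}$, not all zero, with
\[
\sum_{v\subseteq ab}\lambda_v\,w(v)=0
\qquad\text{and}\qquad
\sum_{v\subseteq ab}\lambda_v\,z(v)=0 .
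\]
In coordinate $a$, each sum has only two terms left:
\[
\lambda_\emptyset\,x_a(\emptyset)+\lambda_b\,x_a(b)=0
\qquad\text{and}\qquad
\lambda_a\,x_a(a)+\lambda_{ab}\,x_a(ab)=0 .
\]
As $b\not\to a$, the sign of $x_a$ does not change along edges in dimension $b$. Hence $\sign\lambda_b=-\sign\lambda_\emptyset$ and $\sign\lambda_{ab}=-\sign\lambda_a$. It follows that $\lambda_\emptyset$ and $\lambda_a$ are not both zero.

Now let $b\to c$, where $c=b$ is allowed. Adding the two sums in coordinate $c$ gives
\[
\big(\lambda_\emptyset\,x_c(\emptyset)+\lambda_b\,x_c(b)\big)
+\big(\lambda_a\,x_c(a)+\lambda_{ab}\,x_c(ab)\big)=0 .
\]
Both $\lambda$ and $x_c$ change sign along edges in dimension $b$, so the two terms within each bracket have the same sign. Therefore
\[
\sign\big(\lambda_\emptyset\,x_c(\emptyset)\big)=-\sign\big(\lambda_a\,x_c(a)\big).
\]
Thus neither $\lambda_\emptyset$ nor $\lambda_a$ is zero, and $a\to c$ holds if and only if $\lambda_\emptyset\lambda_a>0$. This condition does not depend on $c$, which proves the first claim.

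In both $G_1$ and $G_2$, the vertex $b$ influences $b$ and $c$ but not $a$, while $a$ influences exactly one of $b$ and $c$. So neither occurs as an induced subgraph.
\end{proof}

\subsection{A Triangular Realization}

For the converse, we define $M_G\in\mathbb{R}^{n\times n}$ by
\[
(M_G)_{ji}=
\begin{cases}
1 & \text{if } i=j,\\
2 & \text{if } i\to j \text{ and } i\ne j,\\
0 & \text{otherwise,}
\end{cases}
\]
and we write $\mathbf{1}$ for the all-ones vector.

\begin{lemma}\label{lem:matrix}
Let $u$ be a \matousek{}-type USO whose dimension influence graph $G$ is the transitive closure of a branching. Let $S$ be the diagonal matrix with $S_{jj}=-1$ for $j\in u(\emptyset)$ and $S_{jj}=1$ otherwise. Then $(SM_GS,S\mathbf{1})$ realizes $u$. In particular, $(M_G,\mathbf{1})$ realizes the \matousek{} USO of $G$.
\end{lemma}
\begin{proof}
In a topological order of $G$, both $M_G$ and $SM_GS$ are lower triangular with unit diagonal, so all their principal minors equal $1$.

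Row $j$ of $w-M_Gz=\mathbf{1}$ can be written in the two forms
\[
w_j-z_j=1+2\sum_{i\to j,\ i\ne j}z_i
\qquad\text{and}\qquad
w_j+z_j=1+2\sum_{i\to j}z_i .
\]
Hence $w_j-z_j=1$ if $j$ is a root, and $w_j-z_j=w_p+z_p$ if $j$ has parent $p$. In the candidate solution of $v$, the difference $w_j-z_j$ equals $-x_j(v)$ if $j\in v$ and $x_j(v)$ otherwise. Walking from the root down to $j$, we get
\[
x_j(v)=(-1)^{|\{i\in v\,:\ i\to j\}|}.
\]
The candidate solutions of $(SM_GS,S\mathbf{1})$ are $(Sw(v),Sz(v))$, so this instance has the values $S_{jj}\,x_j(v)$ in place of $x_j(v)$. It is therefore non-degenerate, and its USO satisfies~\eqref{eq:influence} and has outmap $u(\emptyset)$ at $\emptyset$. This USO is $u$.
\end{proof}

Lemmas~\ref{lem:graph}, \ref{lem:plane}, and~\ref{lem:matrix} together give the characterization.

\begin{theorem}[Weber and \gartner{}]\label{thm:characterization}
For a \matousek{}-type USO $u$ with dimension influence graph $G$, the following are equivalent:
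\begin{enumerate}
\item $u$ is realizable.
\item $G$ contains neither $G_1$ nor $G_2$ as an induced subgraph.
\item $G$ is the transitive closure of a branching.
\end{enumerate}
\end{theorem}

A USO that can be realized with a symmetric P-matrix is called a \emph{D-cube}~\cite{ggl}. Weber and Widmer~\cite{ww} left open whether the realizable \matousek{}-type USOs are D-cubes. With a triangular realization, this follows by diagonal scaling. The result is not used later.

\begin{corollary}
Every realizable \matousek{}-type USO is a D-cube.
\end{corollary}
\begin{proof}
After relabeling the dimensions, the USO is realized by an instance $(I+L,q)$ with $L$ strictly lower triangular. For $\varepsilon>0$, put $D=\diag(\varepsilon^{-1},\dots,\varepsilon^{-n})$ and $M_\varepsilon=I+L+DL^TD^{-1}$. The new entries are $\varepsilon^{j-i}L_{ji}$ for $i<j$, and they tend to zero with $\varepsilon$. By continuity and non-degeneracy, $(M_\varepsilon,q)$ is a P-LCP instance realizing the same USO once $\varepsilon$ is small. Scaling columns by positive numbers changes neither the signs of the principal minors nor those of the candidate solutions. We may thus replace $M_\varepsilon$ by the symmetric matrix $M_\varepsilon D=D+LD+DL^T$.
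\end{proof}

\section{Simple Extensions Give the Same USOs}\label{sec:extensions}

We begin with the description of cyclic-P-matroids in~\cite[Theorem~3.1]{wg}, which corrects an earlier one from~\cite{fkm}. Let $k_j$ be the number of complementary pairs with both elements strictly between $j$ and $\bar j$ in $\pi$.

\begin{lemma}\label{lem:pmatroid}
$\mathcal{A}(\pi,\sigma)$ is a simple extension of a cyclic-P-matroid if and only if, for every $j\in[n]$,
\begin{itemize}
\item[(a)] no complementary pair has exactly one element strictly between $j$ and $\bar j$, and
\item[(b)] $\sigma_j\sigma_{\bar j}=(-1)^{k_j+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
An almost-complementary circuit through $j$ and $\bar j$ contains one freely chosen element of every other pair. If $k$ of the chosen elements lie between $j$ and $\bar j$, then by~\eqref{eq:alternate} the signs of $j$ and $\bar j$ agree exactly when $\sigma_j\sigma_{\bar j}=(-1)^{k+1}$. If (a) fails, both parities of $k$ occur. If (a) holds, then $k=k_j$ for every choice.
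\end{proof}

We now place all $2n+1$ elements on a circle in the order $\pi$. Let $I_j$ be the closed arc with endpoints $j$ and $\bar j$ that avoids $q$. Cutting the circle at $q$ turns these arcs into $n$ distinct intervals on a line.

\begin{lemma}\label{lem:circle}
Let $\mathcal{A}(\pi,\sigma)$ be a simple extension of a cyclic-P-matroid, with $q$ in any position. Its USO $u$ is a \matousek{}-type USO in which $i\to j$ if and only if $I_j\subseteq I_i$. This dimension influence graph has no forbidden induced subgraph.
\end{lemma}
\begin{proof}
Let $i\ne j$. By condition (a), $j$ and $\bar j$ lie on the same side of the chord from $i$ to $\bar i$. So $I_i$ contains one endpoint of $I_j$ if and only if it contains both, that is, if and only if $I_j\subseteq I_i$.

Fix a vertex $v$, and let $e$ be the element of $B_v\cap\{j,\bar j\}$. Moving to $v\xor i$ exchanges $i$ and $\bar i$ in $B_v$. By~\eqref{eq:alternate} with $f=q$, the signs $C_v(e)$ and $C_{v\xor i}(e)$ differ if and only if exactly one of $i$ and $\bar i$ lies between $e$ and $q$ in $\pi$. On the circle, this says that the chord from $i$ to $\bar i$ separates $e$ from $q$. Equivalently, $e\in I_i$, or $I_j\subseteq I_i$. Since $u$ is an orientation, the outmap also changes in dimension $i$, and we obtain
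\[
u(v)\xor u(v\xor i)=\{j:I_j\subseteq I_i\}.
\]

Containment of the intervals is a partial order, so its graph has no cycles except the loops and no induced $G_1$. If two of the intervals contain a third, then one of the two contains an endpoint of the other, so they are nested. This excludes $G_2$.
\end{proof}

Combining this with Theorem~\ref{thm:characterization} yields the second result, including the part of~\cite[Theorem~4.5]{wg} that concerns simple extensions.

\begin{theorem}[Weber and \gartner{}]
The USOs of simple extensions of cyclic-P-matroids are exactly the realizable \matousek{}-type USOs. Each of them arises from a simple extension in which $q$ is the last element of $\pi$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:circle} and Theorem~\ref{thm:characterization}, the USO of a simple extension is a realizable \matousek{}-type USO.

Conversely, let $u$ be a realizable \matousek{}-type USO. By Theorem~\ref{thm:characterization}, its dimension influence graph is the transitive closure of a branching. Traverse this branching depth-first, writing $j$ when entering vertex $j$ and $\bar j$ when leaving it, and append $q$. The resulting order $\pi$ satisfies (a), and $I_j\subseteq I_i$ holds if and only if $i\to j$.

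Set $\sigma_q=1$. By~\eqref{eq:alternate}, $C_\emptyset(j)$ is $\sigma_j$ times a sign that depends only on $\pi$ and $j$. We can thus choose $\sigma_1,\dots,\sigma_n$ so that $C_\emptyset(j)$ is negative exactly for $j\in u(\emptyset)$. We then define each $\sigma_{\bar j}$ by (b). By Lemma~\ref{lem:pmatroid}, $\mathcal{A}(\pi,\sigma)$ is a simple extension of a cyclic-P-matroid. Its USO agrees with $u$ at $\emptyset$, and by Lemma~\ref{lem:circle} it has the same dimension influence graph. It is therefore equal to $u$.
\end{proof}

\section{Conclusion}

We have derived the characterization of the realizable \matousek{} USOs directly from the equation $w-Mz=q$, using one affine dependence for necessity and one triangular matrix for sufficiency. The realizations have entries of absolute value at most $2$, and all non-zero entries of their candidate solutions are $\pm1$. Oriented matroids enter only in the theorem that is about them, and there the alternation of signs in a circuit is all that is needed.

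Our arguments rely on the influence of one dimension on another being the same throughout the cube. They do not address the USOs of non-simple extensions of cyclic-P-matroids, for which Weber and \gartner{} asked for a description. It would be interesting to know what the affine dependences on small faces say about these orientations.

\end{document}
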